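# Quadratic Speed-Up and Its Limits for Memoryless Power Sharing in Linearized Lossy Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Zhang proposed a memoryless power sharing law in which each inverter multiplies its power mismatch with its neighbors by a 2×2 gain. This paper studies how fast that law can be made under a ramp limit. The model is in continuous time and is linearized at the flat voltage profile. The communication weights match the line admittances up to a common phase and an unknown relative error $\delta\le 1/2$. Let $\lambda$ be the spectral gap of the network. When ratings are comparable to weighted degrees, decoupled or identical gains give a decay rate of order at most $\lambda^2$, even with exact line data. We construct, for every network, a gain whose stability margin and decay rate are at least $\lambda^2/(110\max\{\lambda,\delta\})$. For $\delta=0$, no centralized linear feedback of comparable norm has a margin of larger order. Conversely, for all $\lambda,\delta\le1/2$ there is a network on which no gain guarantees a margin above $4\lambda^2/\max\{\lambda,\delta\}$. For known lines with arbitrary R/X ratios, a variant with complex link weights has margin $\Omega(\lambda^{3/2})$ on every mesh and $\Omega(\lambda/\log n)$ on every radial network with $n$ buses.

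**Keywords:** Microgrid Control, Power Sharing, Convergence Rate, Robustness, Fundamental Limits

## 1 Introduction

The inverters of an island microgrid should divide the active and reactive load in proportion to their ratings while keeping the frequency nominal. Droop control leaves a frequency offset, which is usually removed by a secondary layer with its own states [2]. An alternative is to drive the voltages directly by differences between the normalized powers of neighboring inverters [3,4].

Chang and Zhang [1] gave a particularly economical law of this kind. An inverter stores only its voltage angle and magnitude, and updates them through one constant 2×2 matrix. They choose these matrices by maximizing a certified convergence rate subject to bilinear matrix inequalities and a ramp limit. The problem is nonconvex, and its solution does not reveal how the best rate depends on the network. More recently, Liu et al. [5] studied the stability margin of droop-free control with scalar gains, treating active power separately from reactive power.

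Such laws have an evident source of slowness. The loop passes through two Laplacians, one for communication and one for power flow. If both have spectral gap $\lambda$, a uniform gain gives the rate $\lambda^2$, which is of order $n^{-4}$ on a feeder with $n$ inverters.

The familiar remedies for slow consensus enlarge the state, by adding memory [6] or by lifting a Markov chain [7]. For averaging on a line, smooth iterations with one scalar per agent cannot beat the diffusive rate [8]. Other work accelerates diffusions by a skew-symmetric drift, which is in general not local [9]. Nonidentical generator parameters are also known to improve the stability of power grids [10]. To our knowledge, none of this work gives a better order than $\lambda^2$ for the law of [1], or a bound that holds for all of its gains.

We show that the 2×2 gains can remove one factor of $\lambda$, with no additional state, message or link. Suppose that the communication weights match the lines up to a common phase and a relative error $\delta\le1/2$, and linearize at the flat profile. An explicit gain then has stability margin of order at least $\lambda^2/\max\{\lambda,\delta\}$ on every network. This order is optimal in the worst case over networks, among all gains that obey the ramp limit. For $\delta=0$ it is optimal on each network whose ratings are comparable to its weighted degrees.

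The gain rotates the local mismatch by almost a right angle when $\lambda$ and $\delta$ are small. The direction of rotation is opposite on the two sides of a cut. On a bipartite lattice, this is the mechanism that gives antiferromagnetic spin waves a linear rather than quadratic dispersion [11]. Using a conservative coupling to carry slow modes into damped ones is the idea of hypocoercivity [12]. The loss of acceleration under model errors has a counterpart in optimization [13]. Our contributions are the construction for arbitrary networks and the matching limit for arbitrary gains.

Section 2 formulates the problem. Section 3 constructs and analyzes the gain, and Section 4 proves the converse. Section 5 treats arbitrary R/X ratios with complex link weights. Section 6 gives an exactly solvable example, and Section 7 concludes.

**Notation.** The imaginary unit is $\mathrm i$. Norms are Euclidean or spectral, $X^*$ is the conjugate transpose, $\sigma_{\min}$ is the smallest singular value, and $\operatorname{spr}$ is the spectral radius. The Laplacian $C$ with symmetric, possibly complex, weights $c_{ij}$ is given by $(Cu)_i=\sum_j c_{ij}(u_i-u_j)$. We identify $\mathbb C$ with $\mathbb R^2$, so a real 2×2 matrix is a real-linear map of $\mathbb C$.

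## 2 Problem Formulation

Consider a connected microgrid with $n\ge2$ buses, line admittances $y_{ij}$ and no shunts. Bus $i$ has an inverter with voltage $V_i=E_ie^{\mathrm i\theta_i}$ and a constant power load. The inverter output satisfies
$$P_i-\mathrm iQ_i=\bar V_i\sum_j y_{ij}(V_i-V_j)+\ell_i, \tag{1}$$
where $\ell_i$ is the conjugate of the local demand. Let $r_i>0$ be the rating of the inverter, used for both powers. Set $x_i=[\theta_i,E_i]^T$ and $S_i=[P_i/r_i,\,Q_i/r_i]^T$. In a frame rotating at the nominal frequency, the control law is
$$\dot x_i=K_i\sum_j w_{ij}(S_i-S_j),\qquad K_i\in\mathbb R^{2\times2}. \tag{2}$$
In [1] the link weights $w_{ij}=w_{ji}$ are 0 or 1. We allow any nonnegative weights and relate them to the lines as follows.

**Assumption 1.** There are a known angle $\vartheta$ and a known $\delta\in[0,1/2]$ such that
$$y_{ij}=e^{-\mathrm i\vartheta}w_{ij}(1+\eta_{ij}),\qquad |\eta_{ij}|\le\delta .$$

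The unknown complex numbers $\eta_{ij}=\eta_{ji}$ describe errors in both the magnitudes and the R/X ratios. Nominally identical lines give the unweighted law of [1], with communication along the lines.

A bound on the gain is needed to make speed meaningful. Let $d_i=\sum_jw_{ij}$. If the $S_j$ range over a disk of unit diameter, the largest value of $\|\dot x_i\|$ is $d_i\|K_i\|$. We therefore use the following Euclidean form of the ramp limit in [1].

**Definition 1 (Admissible Gain).** A gain is admissible if $d_i\|K_i\|\le1$ for all $i$.

Scaling all ratings by one constant only rescales time, so we assume $d_i\le r_i$. Put $h=\max_i r_i/d_i$ and $R=\operatorname{diag}(r_i)$. Let $L$ and $Y$ be the Laplacians with weights $w_{ij}$ and $y_{ij}$, and define
$$\mathcal L=R^{-1/2}LR^{-1/2},\qquad \mathcal Y=e^{\mathrm i\vartheta}R^{-1/2}YR^{-1/2}.$$
The spectrum of $\mathcal L$ lies in $[0,2]$. Its smallest positive eigenvalue $\lambda$ is the *spectral gap*. Its range is $\mathcal H=\{z\in\mathbb C^n:\sum_i\sqrt{r_i}\,z_i=0\}$, and $\Pi$ denotes the orthogonal projection onto $\mathcal H$.

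We replace $x_i$ and $S_i$ by the isometric coordinates
$$u_i=E_i+\mathrm i\theta_i,\qquad s_i=e^{\mathrm i\vartheta}(P_i-\mathrm iQ_i)/r_i .$$
In these coordinates, write $K_i$ as $-k_i/r_i$ and let $k=\operatorname{diag}(k_i)$. Each $k_i$ is an arbitrary real-linear map of $\mathbb C$, and admissibility means $\|k_i\|\le r_i/d_i$.

The sharing error $z=\Pi R^{1/2}s$ vanishes exactly when both powers are shared proportionally. The flat profile $V\equiv1$ is an equilibrium whenever the loads are proportional to the ratings. Linearizing (1) there gives $R\dot s=e^{\mathrm i\vartheta}Y\dot u$, and (2) reads $R^{1/2}\dot u=-k\mathcal Lz$. Hence
$$\dot z=-Az,\qquad A=\mathcal Yk\mathcal L\ \text{ on }\mathcal H. \tag{3}$$

**Definition 2 (Decay Rate and Margin).** Regard $A$ as a real matrix. Its decay rate $\xi(A)$ is the smallest real part of its eigenvalues. Its margin is
$$\zeta(A)=\inf_{\operatorname{Re}p\ge0}\sigma_{\min}(pI+A).$$

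The margin is positive exactly when (3) is exponentially stable. In that case the infimum is attained on the imaginary axis, and $\xi(A)\ge\zeta(A)$. The number $1/\zeta(A)$ is the $H_\infty$ gain from the normalized rate of load change to the sharing error. By the small gain theorem, (3) is robustly stable in the sense of [1] with every degree below $\zeta(A)$.

If $A$ is complex-linear, its real form is unitarily similar to $A\oplus\bar A$. Both quantities can then be computed from the complex matrix.

The next proposition gives the benchmark. For inductive lines ($\vartheta=\pi/2$), it covers every diagonal $K_i$, that is, every design with separate active and reactive loops.

**Proposition 1.** *Let Assumption 1 hold with $\delta=0$. If an admissible gain has all $k_i$ symmetric, or all $k_i$ equal, then $\xi(A)\le h\lambda^2$. The gain $k=I$ has $\xi(A)=\lambda^2$.*

**Proof.** Let $a$ be a real unit vector with $\mathcal La=\lambda a$. In the first case $A$ is symmetric, and its Rayleigh quotient at $a$ is at most $\lambda^2\|k\|\le h\lambda^2$. In the second case $A$ acts on the invariant plane $\mathbb Ca$ as $\lambda^2k_1$. For $k=I$ we have $A=\mathcal L^2$. □

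## 3 An Accelerated Feedback Gain

In this section we define the gain, estimate its margin for exact line data, and then account for the errors $\eta_{ij}$.

### 3.1 Feedback Gain Design

Choose $\phi\in\{-1,1\}^n$ so that, at every bus $i$, links to buses of the opposite sign carry at least half of $d_i$. Any cut whose weight cannot be increased by moving one bus has this property. Then
$$d_i\le|(L\phi)_i|\le2d_i .$$
Define
$$\Sigma=R^{-1}\operatorname{diag}(L\phi),\qquad M=\epsilon I+\mathrm i\Sigma,\qquad k=M^{-1},\qquad \epsilon=4\max\{\lambda,\delta\}. \tag{4}$$
This gain is admissible, and $\|\Sigma\|\le2$. For inductive lines it reads
$$K_i=-\begin{bmatrix}\epsilon r_i&(L\phi)_i\\-(L\phi)_i&\epsilon r_i\end{bmatrix}^{-1}.$$

### 3.2 Analysis of System (3)

The entries of $\Sigma$ are large enough to enforce the ramp limit, but they almost cancel on slowly varying vectors. The first lemma makes this precise. It allows complex weights for use in Section 5.

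**Lemma 1.** *Let $C$ be a Laplacian whose weights satisfy $|c_{ij}|=w_{ij}\le\kappa\operatorname{Re}c_{ij}$, and let $F=R^{-1/2}CR^{-1/2}$. Then*
$$\lambda\|\Pi v\|^2\le v^*\mathcal Lv\le\kappa\|\Pi v\|\,\|Fv\|\qquad(v\in\mathbb C^n). \tag{5}$$
*Suppose also that $\phi\in\mathbb C^n$ has $|\phi_i|\le b$ and that $c_{ij}(\phi_i-\phi_j)$ is real on every edge. Then $\Sigma=R^{-1}\operatorname{diag}(C\phi)$ is real and, with $\beta=(1+\kappa)b$,*
$$|a^*\Sigma v|\le\beta\big(\|a\|\,\|Fv\|+\|Fa\|\,\|v\|\big)\qquad(a,v\in\mathbb C^n). \tag{6}$$

**Proof.** Inequality (5) follows from $v^*\mathcal Lv\le\kappa\operatorname{Re}(v^*Fv)$ and $F=\Pi F\Pi$.

Let $\Phi=\operatorname{diag}(\phi)$. For an edge $\{i,j\}$, put $t=c_{ij}(\phi_i-\phi_j)$ and $\chi_{ij}=\operatorname{Re}[c_{ij}(\phi_i+\phi_j)]$. Since $t$ is real, the contribution of this edge to $\Phi C+C^*\Phi^*$ is
$$\begin{bmatrix}t&0\\0&-t\end{bmatrix}+\chi_{ij}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
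Summing over the edges gives
$$\Sigma=\Phi F+F^*\Phi^*-\Gamma,$$
where $R^{1/2}\Gamma R^{1/2}$ is the Laplacian with weights $\chi_{ij}$. The first two terms contribute at most $b(\|a\|\|Fv\|+\|Fa\|\|v\|)$ to $|a^*\Sigma v|$. Since $|\chi_{ij}|\le2bw_{ij}$, the Cauchy–Schwarz inequality and (5) give
$$|a^*\Gamma v|\le2b\sqrt{(a^*\mathcal La)(v^*\mathcal Lv)}\le2\kappa b\sqrt{\|a\|\|Fa\|\|v\|\|Fv\|}.$$
The arithmetic–geometric mean inequality now yields (6). □

The second lemma converts this cancellation into a margin.

**Lemma 2.** *Let $F=\Pi F\Pi$ satisfy $\|Fv\|\ge\mu\|\Pi v\|$ for all $v$, where $\mu>0$. Let $\Sigma$ be real and diagonal and satisfy (6) with $\beta>0$. Let $M=\epsilon I+\mathrm i\Sigma$ with $\epsilon\ge2\beta\mu$. Then $A_0=FM^{-1}F^*$, acting on $\mathcal H$, satisfies*
$$\zeta(A_0)\ge\frac{\mu^2}{8\epsilon},\qquad \|M^{-1}F^*(\mathrm i\omega+A_0)^{-1}\|\le\frac{\sqrt8}{\mu}\quad(\omega\in\mathbb R).$$

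**Proof.** Take a unit vector $z\in\mathcal H$. Put $v=M^{-1}F^*z\neq0$ and $f=(\mathrm i\omega+A_0)z=\mathrm i\omega z+Fv$. Then
$$z^*f=\epsilon\|v\|^2+\mathrm i(\omega-v^*\Sigma v). \tag{7}$$
In particular $\operatorname{Re}(z^*A_0z)>0$, so $-A_0$ is Hurwitz. We bound $\|f\|$ from below in two cases.

If $\|v\|\ge1/(4\beta)$, the real part of (7) gives
$$\|f\|\ge\frac{\epsilon}{16\beta^2}\ge\frac{\mu^2}{4\epsilon}.$$

If $\|v\|<1/(4\beta)$, the imaginary part of (7) and inequality (6) give $|\omega|\le\|f\|+\frac12\|Fv\|$. Since $\|Fv\|\le\|f\|+|\omega|$, we obtain $\|Fv\|\le4\|f\|$. Choose $a\in\mathcal H$ with $Fa=z$, so that $\|a\|\le1/\mu$. Using (6) again,
$$1=a^*F^*z=a^*Mv\le\epsilon\|a\|\|\Pi v\|+\beta\|a\|\|Fv\|+\beta\|v\|\le\frac{3\epsilon}{2\mu^2}\|Fv\|+\frac14 .$$
Hence $\|f\|\ge\mu^2/(8\epsilon)$ in both cases, which is the first claim. The second follows from $\epsilon\|v\|^2\le\|f\|\le8\epsilon\|f\|^2/\mu^2$. □

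We now include the line errors.

**Theorem 1.** *Under Assumption 1, the gain (4) satisfies, for every choice of the errors $\eta_{ij}$,*
$$\xi(A)\ge\zeta(A)\ge\zeta_0:=\frac{\lambda^2}{110\max\{\lambda,\delta\}}.$$
*Moreover, $\|k\mathcal L(\mathrm i\omega+A)^{-1}\|\le10/\lambda$ for all real $\omega$.*

**Proof.** *Step 1: the nominal system.* Let $A_0=\mathcal Lk\mathcal L$. Let $G_0=(\mathrm i\omega+A_0)^{-1}$ on $\mathcal H$, extended by zero on $\mathcal H^\perp$, and let $X=k\mathcal LG_0$. Set
$$T=8\epsilon/\lambda^2,\qquad U=\sqrt8/\lambda,\qquad g=\sqrt{1+4/\epsilon^2},$$
so that $T=\epsilon U^2$ and $\|M\|\le\epsilon g$. Lemmas 1 and 2 apply with $F=\mathcal L$, $\beta=2$ and $\mu=\lambda$. Using also $\mathcal LG_0=MX$ and $G_0^T=G_0$, we get
$$\|G_0\|\le T,\qquad\|X\|\le U,\qquad\|G_0\mathcal L\|\le\epsilon gU. \tag{8}$$

*Step 2: bounds that do not involve the gap.* We claim that
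$$\|X\mathcal L\|\le g,\qquad\|\mathcal LX\|\le g,\qquad\|\mathcal L^{1/2}X\mathcal L^{1/2}\|\le g. \tag{9}$$
By continuity we may assume $\omega\ne0$. Since $\mathcal L^2-\omega\Sigma$ is Hermitian,
$$\|(\mathrm i\omega M+\mathcal L^2)v\|^2=\|(\mathcal L^2-\omega\Sigma)v\|^2+\epsilon^2\omega^2\|v\|^2 .$$
Thus $W=(\mathrm i\omega M+\mathcal L^2)^{-1}$ exists. By the Cauchy–Schwarz inequality,
$$\|\mathcal L^2v\|\le\|(\mathcal L^2-\omega\Sigma)v\|+2|\omega|\|v\|\le g\,\|(\mathrm i\omega M+\mathcal L^2)v\|.$$
Hence $\|\mathcal L^2W\|\le g$, and $\|W\mathcal L^2\|\le g$ by transposition. The spectral radius of a product is unchanged by cyclic permutation, so
$$\|\mathcal LW\mathcal L\|^2=\operatorname{spr}(\mathcal L^2W^*\cdot\mathcal L^2W)\le g^2,$$
$$\|\mathcal L^{1/2}W\mathcal L^{3/2}\|^2=\operatorname{spr}(\mathcal L^2W^*\cdot\mathcal LW\mathcal L)\le g^2 .$$
The identity $(\mathrm i\omega M+\mathcal L^2)k\mathcal L=\mathcal L(\mathrm i\omega+A_0)$ shows that $X=W\mathcal L$. This proves (9).

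*Step 3: the line errors.* Write $\mathcal L=J^TJ$, where $J$ is the weighted incidence matrix multiplied by $R^{-1/2}$. Let $J=O\mathcal L^{1/2}$ be its polar decomposition. Then
$$\mathcal Y=\mathcal L+\mathcal L^{1/2}\Delta\mathcal L^{1/2},\qquad\Delta=O^T\operatorname{diag}(\eta)\,O,\qquad\|\Delta\|\le\delta .$$
Since $\epsilon\ge4\delta$ and $\delta\le1/2$, we have $\delta g\le1/\sqrt2$. By (9), $\mathrm i\omega+A$ is invertible on $\mathcal H$, with inverse
$$G=G_0-G_0\mathcal L^{1/2}\Delta\big(I+\mathcal L^{1/2}X\mathcal L^{1/2}\Delta\big)^{-1}\mathcal L^{1/2}X .$$
The same holds with $t\Delta$ in place of $\Delta$ for $0\le t\le1$. No eigenvalue crosses the imaginary axis along this path, so $-A$ is Hurwitz.

Every matrix $Z$ satisfies $\|\mathcal L^{1/2}Z\|^2\le\|Z\|\|\mathcal LZ\|$, and likewise for multiplication on the right. From (8) and (9),
$$\|G_0\mathcal L^{1/2}\|^2\le\epsilon gTU,\qquad\|\mathcal L^{1/2}X\|^2\le gU,\qquad\|X\mathcal L^{1/2}\|^2\le gU .$$
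Substituting these in the formula for $G$ gives
$$\|G\|\le T+\frac{\delta gT}{1-\delta g}=\frac{T}{1-\delta g},\qquad\|k\mathcal LG\|\le\frac{U}{1-\delta g}.$$
Both claims follow from $1/(1-\delta g)\le2+\sqrt2$. □

The estimate extends to the nonlinear system on a security set of the form used in [1], provided that the set is small. The proof is in Appendix A.

**Corollary 1.** *Let Assumption 1 hold, use the gain (4), and let $0<\gamma\le\lambda/400$. Let $\mathcal X_c$ be the set where $|E_i-1|\le\gamma$ at every bus and $|\theta_i-\theta_j|\le\gamma$ on every line. A trajectory of (1)–(2) that starts sufficiently close to a power sharing state in the interior of $\mathcal X_c$ stays in $\mathcal X_c$. It converges to a power sharing state at nominal frequency, with exponential rate at least $\zeta_0/2$.*

## 4 Limits on Every Feedback Gain

In this section we show that Theorem 1 cannot be improved in order. The matrices $K_i$ are arbitrary apart from admissibility. They may be singular or locally destabilizing, and they may depend on the whole nominal network.

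We use a network $\mathcal N(q,m)$ with $q\ge2$ groups of $m\ge2$ buses and with $r_i=1$. Let $\Pi_1$ replace each entry of a vector by its group average, and let $\Pi_0$ replace it by the global average. For $\lambda\in(0,1/2]$, set
$$\mathcal L=L=I-(1-\lambda)\Pi_1-\lambda\Pi_0. \tag{10}$$
This is a Laplacian with positive weights. It acts as the identity on vectors with zero group sums, and as $\lambda$ on vectors in $\mathcal H$ that are constant on groups. Its gap is therefore $\lambda$. Since $1/2\le d_i\le1$, we have $h\le2$, and every admissible gain has $\|k\|\le2$.

**Remark 1.** Network (10) is the Kron reduction of a radial microgrid. The inverters of each group feed a common bus through unit admittances. These $q$ buses are joined to a hub through admittances $m\lambda/(1-\lambda)$.

**Theorem 2.** *The following statements hold under Assumption 1.*

*(a) On every network with $\eta=0$, every admissible gain has $\zeta(A)\le2\sqrt h\,\lambda$. If $k\mathcal L$ is replaced by any real-linear feedback $B$, possibly centralized, the margin is at most $\lambda\|B\|$.*

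*(b) On $\mathcal N(q,2)$ with $2q-1\ge\log_2(1/\lambda)$ and $\eta=0$, every admissible gain has $\xi(A)\le4\lambda$.*

*(c) Let $\delta>0$ and $m\ge10^4/(\lambda^6\delta)$. On $\mathcal N(5,m)$, every admissible gain has $\zeta(A)\le4\lambda^2/\delta$ for at least one of the two errors $\eta\equiv\mathrm i\delta$ and $\eta\equiv-\mathrm i\delta$.*

**Proof.** (a) Apply the real transpose of $\mathcal LB$ to a unit eigenvector of $\mathcal L$ with eigenvalue $\lambda$. This shows that the smallest singular value on $\mathcal H$ is at most $\lambda\|B\|$. With $D=\operatorname{diag}(d_i)$, admissibility gives
$$\|k\mathcal L\|\le\|R^{1/2}D^{-1/2}\|\;\|D^{-1/2}LD^{-1/2}\|\;\|D^{1/2}R^{-1/2}\|\le2\sqrt h .$$

(b) The real dimension of $\mathcal H$ is $4q-2$, and the real determinant of $L$ on $\mathcal H$ is $\lambda^{2q-2}$. Since $A=L(\Pi k\Pi)L$, we have $|\det A|\le2^{4q-2}\lambda^{4q-4}$. Some eigenvalue therefore has modulus at most $2\lambda^{1-1/(2q-1)}\le4\lambda$.

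(c) The two errors give $A_\pm=L(1\pm\mathrm i\delta)kL$. We may assume
$$\zeta(A_+)\ge\lambda^2\quad\text{and}\quad\zeta(A_-)\ge\lambda^2, \tag{11}$$
since otherwise the claim holds. We will show that the inverse gains cannot cancel within most groups.

*Step 1: few gains are nearly singular.* Call bus $i$ *weak* if $\sigma_{\min}(k_i)<\lambda^2/2$. Suppose that three buses are weak. Their least amplified directions are three vectors in $\mathbb R^2$ and so are linearly dependent. We thus obtain a nonzero $v\in\mathcal H$, supported on these buses, with $\|kv\|<\lambda^2\|v\|/2$. The vector $z\in\mathcal H$ with $Lz=v$ has $\|z\|\ge\|v\|$ and $\|A_+z\|<\lambda^2\|z\|$, contrary to (11).

At most two buses are therefore weak. Fix three groups without a weak bus. On these groups, $\|k_i^{-1}\|\le2/\lambda^2$.

*Step 2: few gains are locally destabilizing.* Call bus $i$ *bad* if one of the real 2×2 matrices $(1\pm\mathrm i\delta)k_i$ has an eigenvalue $-p_i$ with $\operatorname{Re}p_i\ge0$. We have $|p_i|\le3$, so the possible values are covered by at most $91\lambda^{-4}$ squares of side $\lambda^2/2$.

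Suppose that three buses of one group are bad for the same sign, with values $p_1,p_2,p_3$ in the same square. Their eigenvectors lie in $\mathbb C^2$ and so are linearly dependent. They give a nonzero vector $z$ in the complexification of $\mathcal H$, supported on these three buses and with zero sum. Then $Lz=z$, and for that sign
$$\|(p_1I+A_\pm)z\|\le\max_j|p_1-p_j|\,\|z\|<\lambda^2\|z\|.$$
This contradicts (11). Each group therefore has at most $364\lambda^{-4}$ bad buses.

*Step 3: the other inverse gains have positive trace.* Suppose that bus $i$ is not bad, and write $k_iz=az+b\bar z$ with $a,b\in\mathbb C$. This map has trace $2\operatorname{Re}a$, determinant $|a|^2-|b|^2$ and norm $|a|+|b|\le2$. Both matrices $(1\pm\mathrm i\delta)k_i$ have positive trace and determinant. Hence $\operatorname{Re}a>\delta|\operatorname{Im}a|$ and $|a|>|b|$, and so
$$\tfrac12\operatorname{tr}k_i^{-1}=\frac{\operatorname{Re}a}{|a|^2-|b|^2}\ge\frac{\delta}{|a|\sqrt{1+\delta^2}}\ge\frac{\delta}{\sqrt5}.$$
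Let $H_1,H_2,H_3$ be the averages of $k_i^{-1}$ over the three fixed groups. By Steps 1 and 2,
$$\|H_j\|\ge\tfrac12\operatorname{tr}H_j\ge\frac{\delta}{\sqrt5}-\frac{364}{\lambda^4m}\Big(1+\frac2{\lambda^2}\Big)\ge\frac\delta3 .$$

*Step 4: a slow direction.* Choose unit vectors $a_j\in\mathbb R^2$ with $\|H_ja_j\|\ge\delta/3$. Choose real numbers $t_j$, not all zero, with $\sum_{j=1}^3t_jH_ja_j=0$. On the $j$th fixed group, let $v_i=t_ja_j$ and $f_i=k_i^{-1}v_i$. On the other two groups, let $v$ and $f$ vanish.

Then $f\in\mathcal H$, $kf=v$ and $\|\Pi_1f\|\ge\delta\|v\|/3$. Since $v$ is constant on groups, the vector $z\in\mathcal H$ with $Lz=f$ satisfies
$$\|z\|\ge\frac{\|\Pi_1f\|}{\lambda}\ge\frac{\delta\|v\|}{3\lambda},\qquad\|A_+z\|=\sqrt{1+\delta^2}\,\|Lv\|\le\frac{\sqrt5}{2}\lambda\|v\|.$$
Thus $\zeta(A_+)\le\|A_+z\|/\|z\|\le4\lambda^2/\delta$. □

Theorem 1 and parts (a) and (c) of Theorem 2 determine the best guarantee up to a constant.

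**Corollary 2.** *For $0<\lambda\le1/2$ and $0\le\delta\le1/2$, let*
$$\zeta^*(\lambda,\delta)=\inf_{\text{networks}}\ \sup_{\text{admissible gains}}\ \inf_{|\eta_{ij}|\le\delta}\ \zeta(A),$$
*where the networks have gap $\lambda$ and $h\le2$. Then*
$$\frac1{110}\,\frac{\lambda^2}{\max\{\lambda,\delta\}}\le\zeta^*(\lambda,\delta)\le4\,\frac{\lambda^2}{\max\{\lambda,\delta\}}.$$

## 5 Lines with Arbitrary R/X Ratios

The obstruction in Theorem 2(c) comes from phases that the designer does not know. Known phases can be compensated if each link is also allowed a fixed rotation. This extends (2), but it still uses no extra state or message.

In this section we drop Assumption 1. Let the admittances be known, with arbitrary arguments in $[-\pi/2,0]$. Take $\vartheta=\pi/4$, $w_{ij}=|y_{ij}|$ and $c_{ij}=e^{\mathrm i\pi/4}y_{ij}$, and keep the other notation of Section 2. Consider the law
$$\dot u_i=-\frac{k_i}{r_i}\sum_j\bar c_{ij}(s_i-s_j). \tag{12}$$
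Since $|c_{ij}|=w_{ij}$, an admissible gain obeys the same ramp limit as before. The linearization at the flat profile is $\dot z=-Az$ with $A=\mathcal Yk\mathcal Y^*$.

We use a theorem of Bárány and Grinberg [14]: any finite sequence of vectors of norm at most 1 in a $d$-dimensional real normed space can be given signs so that every partial sum has norm at most $2d$.

**Theorem 3.** *Consider the law (12) with known lines, linearized at the flat profile.*

*(a) Every network has an admissible gain with $\zeta(A)\ge\lambda^{3/2}/91$.*

*(b) Every radial network has an admissible gain with $\zeta(A)\ge\lambda/\big(2700(1+\log_2n)\big)$.*

*(c) On every network, every admissible gain has $\zeta(A)\le2\sqrt{2h}\,\lambda$.*

**Proof.** Inequality (5) holds with $F=\mathcal Y$ and $\kappa=\sqrt2$, so Lemma 2 applies with $\mu=\lambda/\sqrt2$. Suppose that a real diagonal $\Sigma$ satisfies (6) for $F=\mathcal Y$ and has $|\Sigma_{ii}|\ge d_i/r_i$. Then $k=(2\beta\mu I+\mathrm i\Sigma)^{-1}$ is admissible and
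$$\zeta(A)\ge\frac{\lambda}{16\sqrt2\,\beta}. \tag{13}$$

(a) Take $\Sigma$ from (4), which satisfies (6) with $F=\mathcal L$ and $\beta=2$. By (5),
$$\|\mathcal Lv\|^2\le2v^*\mathcal Lv\le4\|\mathcal Yv\|^2/\lambda .$$
Hence (6) holds with $F=\mathcal Y$ and $\beta=4/\sqrt\lambda$. Now apply (13).

(b) We construct a vector $\phi$ for Lemma 1. Root the tree at a leaf and divide its edges into downward paths. A path entering a bus continues to a child with the largest subtree, and every other child edge starts a new path. Leaving a path at least halves the subtree size. Every route from the root therefore meets at most $1+\log_2n$ paths.

Along each path, choose numbers $t_e\in\{3,12\}$ so that consecutive values of $t_ew_e$ differ by a factor of at least 2. This can be done one edge at a time, because the two options differ by a factor of 4. Set $\phi=0$ at the root, and across each edge $e$ set
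$$\phi_{\rm child}-\phi_{\rm parent}=\pm\,t_ew_e/c_e .$$
These increments have modulus at most 12. By the theorem of Bárány and Grinberg, the signs on each path can be chosen so that its partial sums have modulus at most 48.

Every product $c_{ij}(\phi_i-\phi_j)$ is real. At an interior bus $i$ of a path, its two edges $e,e'$ contribute to $(C\phi)_i$ a number of modulus at least
$$|t_ew_e-t_{e'}w_{e'}|\ge\tfrac13(t_ew_e+t_{e'}w_{e'})\ge w_e+w_{e'}.$$
At an end of a path, the contribution has modulus $t_ew_e\ge w_e$.

Reversing all signs on one path preserves these bounds. Working down from the root, reverse paths as needed so that each new path contributes, at its starting bus, with the same sign as the path through that bus. Then $|(C\phi)_i|\ge d_i$ and $|\phi_i|\le48(1+\log_2n)$ for all $i$. Lemma 1 gives $\beta=48(1+\sqrt2)(1+\log_2n)$, and (13) proves the claim.

(c) As in the proof of Theorem 1, $\mathcal Y=\mathcal L^{1/2}Z\mathcal L^{1/2}$ on $\mathcal H$, where $Z=O^T\operatorname{diag}(c_e/w_e)O$. We have $\|Z\|\le1$ and $\operatorname{Re}(v^*Zv)\ge\|v\|^2/\sqrt2$ on $\mathcal H$. Thus $\operatorname{Re}(a^*Z^{-1}a)\ge1/\sqrt2$ for every unit vector $a\in\mathcal H$. Taking $\mathcal La=\lambda a$ shows that $\sigma_{\min}(\mathcal Y)\le\sqrt2\,\lambda$ on $\mathcal H$. Finally, $\|k\mathcal Y^*\|\le2\sqrt h$ as in Theorem 2(a), and so $\sigma_{\min}(A)\le2\sqrt{2h}\,\lambda$. □

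## 6 An Exactly Solvable Example

The constants above are not optimized, and the speed-up already appears in small networks. Return to the law (2) with $\delta=0$. Take a bipartite network with $r_i=d_i$ and $\lambda<1$. Let $\Phi$ be the diagonal sign matrix of the bipartition, and use the admissible gain
$$k=\lambda I-\mathrm i\sqrt{1-\lambda^2}\,\Phi. \tag{14}$$

We have $\Phi\mathcal L\Phi=2I-\mathcal L$. If $\mathcal La=\mu a$ with $\lambda\le\mu<1$, the complex span of $a$ and $\Phi a$ is invariant under $A$. On this span, $A$ has determinant $\mu^2(2-\mu)^2$ and trace $\lambda\tau$, where $\tau=\mu^2+(2-\mu)^2\ge2$. Thus $A-\lambda I$ has nonnegative trace, and its determinant is
$$\mu^2(2-\mu)^2-\lambda^2(\tau-1)\ge\lambda^2(1-\mu^2)>0 .$$
Both eigenvalues of $A$ on this span have real part at least $\lambda$. The eigenspaces of $\mathcal L$ for the eigenvalues 1 and 2 contribute eigenvalues with real parts $\lambda$ and $4\lambda$. Hence $\xi(A)\ge\lambda$, whereas the best gain covered by Proposition 1 has rate $\lambda^2$.

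A feeder with $n$ buses and identical lines has $\lambda=1-\cos(\pi/(n-1))$. Table 1 evaluates these formulas. The last column gives the cost of the speed-up. The gain (14) remains stabilizing under a common phase error smaller than $\arcsin\lambda$, because every rotated $k_i$ then keeps a positive real part.

**Table 1.** Time constants $1/\xi$ on a feeder under the same ramp limit.

| Buses | Best symmetric or identical $k_i$ | Gain (14), upper bound | Guaranteed phase tolerance of (14) |
|---|---|---|---|
| 7 | 55.7 | 7.5 | 7.6° |
| 10 | 275 | 16.6 | 3.4° |
| 19 | 4333 | 65.9 | 0.87° |

## 7 Conclusion

For the linearized law of Chang and Zhang with matched communication weights, the off-diagonal gain entries can raise the convergence rate from order $\lambda^2$ to order $\lambda$. When the line data have relative error $\delta$, the best worst-case margin is of order $\lambda^2/\max\{\lambda,\delta\}$.

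Several questions remain. The limit $\lambda^2/\delta$ is proved for a worst-case family, and particular networks may do better. For meshes with arbitrary known R/X ratios, a gap remains between $\lambda^{3/2}$ and $\lambda$. The nonlinear guarantee covers only a security set of size proportional to $\lambda$. The accelerated gain is lightly damped, and its behavior under delays, measurement filters and link losses is not addressed here.

## Appendix A: Proof of Corollary 1

Line $\{i,j\}$ contributes $y_{ij}(E_i^2-E_iE_je^{-\mathrm i(\theta_i-\theta_j)})$ to (1). On $\mathcal X_c$, each of the four partial derivatives of the bracket differs from its flat value by at most $4\gamma$. Since $|y_{ij}|\le\frac32w_{ij}$, the time derivative of this term differs from its linearization by at most
$$6\sqrt2\,\gamma\,w_{ij}\big(|\dot u_i|+|\dot u_j|\big).$$
The matrix $R^{-1/2}(2D-L)R^{-1/2}$ has norm at most 2. While $x\in\mathcal X_c$, the exact dynamics therefore satisfy
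$$\dot z=-Az-N(x)\,k\mathcal Lz,\qquad\|N(x)\|\le17\gamma,$$
where $N(x)$ is real-linear with values in $\mathcal H$.

By Theorem 1, $-(A-\frac{\zeta_0}2I)$ is Hurwitz. A Neumann series gives
$$\big\|k\mathcal L\big(\mathrm i\omega+A-\tfrac{\zeta_0}2I\big)^{-1}\big\|\le20/\lambda .$$
Since $17\gamma\cdot20/\lambda<1$, the bounded real lemma [15] provides a positive definite quadratic form $\Psi$ with $\frac{d}{dt}\Psi(z)\le-\zeta_0\Psi(z)$ on $\mathcal X_c$.

Consequently, $\|z(t)\|$ and $\|\dot x(t)\|$ are at most a constant times $e^{-\zeta_0t/2}\|z(0)\|$ until the trajectory leaves $\mathcal X_c$. The length of the trajectory up to that time is $O(\|z(0)\|)$. A trajectory starting close enough to an interior sharing state thus never reaches the boundary. It converges at the stated rate, with $z\to0$ and $\dot\theta\to0$. □
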